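# Bounding All-to-All Communication Time on Heterogeneous Clusters with Limited Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) inference spends much of its time in all-to-all communication. Aurora (Li et al., 2024) orders transmissions so that each GPU sends to one peer and receives from one peer at a time. On homogeneous clusters this meets the bandwidth bound $b_{max}$, and Aurora states that it also does so on heterogeneous clusters.

We show that the heterogeneous statement fails, and that no fixed number of simultaneous connections restores it. Suppose each port may keep $k$ connections and bandwidths differ by a factor of at most $R$. For every $k\ge1$ and $R\ge4/3$, the worst-case ratio of the optimal communication time to $b_{max}$ is exactly

$$\max\left\{\frac Rk,\ \frac{1+\sqrt{1+R/k}}2\right\}.$$

The upper bound rests on a sharp variant of the Birkhoff–von Neumann theorem. Every nonnegative matrix is a convex combination of nonnegative matrices in which a row or column of original sum $\ell$ has at most $\lceil\ell\rceil$ nonzero entries and sum at most $\max\{1,\ell+1/4\}$. Integer rounding needs an excess approaching 1, and the constant $1/4$ is optimal.

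## 1 Introduction

Each MoE layer performs two all-to-all communications. When many GPUs transmit to one receiver at once, queues build up and throughput falls. Aurora [1] and later schedulers [2, 3] therefore divide the traffic into one-to-one steps. With equal bandwidths this costs nothing: the communication ends at time $b_{max}$, which the busiest port needs in any case.

Theorem 5.2 of [1] extends this conclusion to unequal bandwidths. However, a fast GPU connected to a single slow peer cannot use its whole port. The natural repair is to allow a few connections per port. We determine how much this repair can achieve.

There are two obstacles. The first is a *shortage of connections*: $k$ slow peers may be unable to fill a fast port. The second is *displacement*. A fast GPU with many peers must serve them in bursts. Each burst displaces the peer's other traffic, and a slow GPU waiting for that traffic cannot catch up afterwards. Displacement persists for every $k$.

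Our main result is that these two obstacles determine the worst case. The first dominates when $R/k\ge5/4$ and the second when $R/k\le5/4$. Classical tools give the matching upper bound when $k=1$ or $R/k\ge2$. To our knowledge, the displacement bound and the tight upper bound for the remaining parameters are new.

## 2 Preliminaries

We first define the model (§2.1) and then record two probabilistic tools (§2.2).

### 2.1 Communication Model

**Network.** As in [1], $n$ GPUs are attached to a non-blocking switch. GPU $i$ has a sending port and a receiving port, each of bandwidth $B_i$. The traffic matrix $\mathbb D=(d_{ij})$ is nonnegative with zero diagonal, and

$$b_{max}=\max_i\frac{\max\{\sum_jd_{ij},\ \sum_jd_{ji}\}}{B_i}.$$

Traffic is divisible and travels directly to its destination. Changing connections is free.

**Schedules.** A *$k$-schedule* is a finite sequence of steps, each with a duration and a nonnegative rate matrix. In each step, row $i$ and column $i$ each have sum at most $B_i$ and at most $k$ nonzero entries. Together the steps must deliver $\mathbb D$. Aurora's transmission orders are 1-schedules. Without a connection limit, the constant rates $d_{ij}/b_{max}$ attain the optimal time $b_{max}$ [4].

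**Slowdown.** Let $\Gamma(k,R)$ be the supremum of the optimal $k$-schedule length divided by $b_{max}$. The supremum ranges over all clusters with $\max_iB_i/\min_iB_i\le R$ and all nonzero traffic matrices.

### 2.2 Probabilistic Tools

Apart from auxiliary uniform variables, all random variables take finitely many values. We write $\mathbb E[Z;G]=\mathbb E[Z\mathbf 1_G]$ and $y_+=\max\{y,0\}$.

**Gluing.** Suppose each vertex of a tree has a local probability distribution that determines one variable for each incident edge. If the two ends of every edge give its variable the same law, then there is a joint distribution with these local distributions in which the two ends always agree. To obtain it, sample the root, and then sample each child conditionally on its parent edge.

**Narrow variables.** Call $Z$ *narrow* if $\max Z-\min Z\le1$. For an event $G$ of probability $p\in(0,1)$, we have $\mathbb E[Z-\mathbb EZ;G]=p(1-p)(\mathbb E[Z\mid G]-\mathbb E[Z\mid G^c])$. Hence, for narrow $Z$, any event $G$ of probability $p$, and any real $c$,

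$$\mathbb E[Z-\mathbb EZ;G]\le p(1-p),\qquad \mathbb E(Z-\mathbb EZ-c)_+\le\frac{(1-c)_+^2}{4}.\tag{1}$$

The second bound follows from the first by taking $G=\{Z>\mathbb EZ+c\}$ and maximizing over $p$.

Given a narrow $Z$ and another narrow law, we can extend the probability space by a variable $Z'$ with that law, ordered oppositely to $Z$. Their increments have opposite signs, so $Z+Z'$ is narrow. We call this *adding $Z'$ in opposite order*.

## 3 Overview

Define $\gamma(\lambda)=\max\{\lambda,(1+\sqrt{1+\lambda})/2\}$. The two terms are equal at $\lambda=5/4$.

**Theorem 3.1.** *For all integers $k\ge1$ and all $R\ge1$, we have $\Gamma(k,R)\le\gamma(R/k)$. Equality holds whenever $R\ge4/3$.*

The upper bound follows from a decomposition theorem. A *line* of a matrix is a row or a column.

**Theorem 3.2.** *Let $0\le\varepsilon\le1/4$. Let $X$ be a nonnegative matrix whose line sums $\ell_v$ are all at least $m\ge0$, and put*

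$$C_v=\ell_v+\frac1{4(1+\varepsilon)}+\varepsilon(\ell_v-m).$$

*Then $X$ is a convex combination of nonnegative matrices in which each line $v$ has at most $\lceil\ell_v\rceil$ nonzero entries and sum at most $\max\{1,C_v\}$.*

Setting $\varepsilon=0$ gives the statement in the abstract. The proofs have three parts.

**Lower bounds (§4).** We construct one traffic pattern for each obstacle.

**Lanes (§5).** We randomly divide each line among at most $\lceil\ell_v\rceil$ of its entries. This enforces the connection limit.

**Rates (§6).** We choose fluctuating rates on those entries that preserve the means and respect the bandwidths.

## 4 Lower Bounds on Heterogeneous Clusters

**Solution overview.** We first use a shortage of connections (§4.1) and then displacement (§4.2). Both scheduling bounds use only the limit at the receivers, so they also hold if senders may keep any number of connections.

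### 4.1 Slow peers cannot fill a fast port

**Theorem 4.1.** $\Gamma(k,R)\ge R/k$.

*Proof.* Take one GPU of bandwidth $R$ and $N=\lceil R\rceil$ GPUs of bandwidth 1. Each slow GPU sends $R/N$ to the fast one, so $b_{max}=1$. The fast GPU must receive $R$ units, and it receives at rate at most $k$. ∎

### 4.2 Bursts displace other traffic

**Theorem 4.2.** *If $R\ge\sqrt{1+R/k}$, then $\Gamma(k,R)\ge(1+\sqrt{1+R/k})/2$.*

*Proof.* Let $0<x\le R-1$ with $x/R$ rational, and choose positive integers $M,N$ with $Nx=MR$. Take $M$ fast GPUs of bandwidth $R$, $N$ medium GPUs of bandwidth $1+x$, and $N$ slow GPUs of bandwidth 1.

Pair each medium GPU with its own slow GPU. In each direction, it exchanges 1 unit with that partner and $x/M$ with every fast GPU. Every port's load equals its bandwidth, so $b_{max}=1$.

At any time, at most $Mk$ medium GPUs are sending to fast GPUs. Each of them sends at total rate at most $1+x$. Every other medium GPU sends only to its slow partner, at rate at most 1. The medium GPUs therefore send at total rate at most $N+Mkx$. They must send $N(1+x)$ units, so

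$$\Gamma(k,R)\ge\frac{1+x}{1+kx^2/R}.$$

By continuity this holds for every $x\in(0,R-1]$. Take $x=\sqrt{1+R/k}-1$. Then $R/k=x(x+2)$, and the right side equals $1+x/2$. ∎

For $k\ge2$ and $R\ge4/3$, the hypothesis holds because $R^2\ge1+R/2$. For $k=1$ and $R\ge4/3$, we have $\gamma(R)=R$. This proves the lower bound in Theorem 3.1.

The same pattern shows that the constant $1/4$ is optimal. Consider

$$X=\begin{pmatrix}1/2&1&0\\1/2&0&1\end{pmatrix},$$

and allow each line sum to grow by $\delta\ge0$. If the first column has at most one nonzero entry, all entries total at most $(3/2+\delta)+(1+\delta)$. The entries of $X$ total 3, so a decomposition requires $\delta\ge1/4$.

> ***Takeaway 1***
> - No fixed number of connections guarantees time $b_{max}$.
> - The loss occurs even when every GPU's load is proportional to its bandwidth.

## 5 Dividing Ports into Lanes

**Solution overview.** We reduce Theorem 3.2 to trees (§5.1) and then select the edges that each vertex may use (§5.2).

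### 5.1 Reducing the matrix to a tree

View $X$ as a weighted bipartite graph whose vertices are the lines. The nonnegative matrices with the same line sums as $X$ form a polytope. Its extreme points have acyclic support, because the entries on a cycle could be perturbed with alternating signs.

The bounds in Theorem 3.2 depend only on the line sums, so it suffices to treat extreme points. Their components can be treated independently. We therefore assume that the support is a tree, with edge weights $x_e>0$ and $\ell_v=\sum_{e\ni v}x_e$.

### 5.2 Finding a random plan

A *plan* assigns a number $z_{v,e}\ge0$ to each vertex $v$ and incident edge $e$, with $\sum_ez_{v,e}=\ell_v$. A pair with $z_{v,e}>0$ is a *lane* of *width* $z_{v,e}$. Lanes are of two kinds.

- A *tied* lane faces a tied lane of the same width at the other end of its edge.
- A *loose* lane has a *height* $h\in[z_{v,e},1]$. It need not face a lane.

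A plan must satisfy the following conditions at every vertex.

- **(P1)** Any $a\ge1$ lanes have total width greater than $a-1$. In particular, there are at most $\lceil\ell_v\rceil$ lanes.
- **(P2)** At most one loose lane has width less than 1.
- **(P3)** If there are at least two lanes and none is tied, then every lane's height equals its width.

**Theorem 5.1.** *There is a random plan with $\mathbb Ez_{v,e}=x_e$ such that, for every edge $e=uv$ and every $h$,*

$$\mathbb E[z_{u,e};\ (u,e)\text{ is loose of height }h]=\mathbb E[z_{v,e};\ (v,e)\text{ is loose of height }h].\tag{2}$$

The construction makes two passes. Going up the tree, each vertex concentrates its weight on few edges and announces a width at which its parent edge can be tied. Going down, each vertex adapts to the widths that its parent selected. Appendix A gives the full proof.

> ***Takeaway 2***
> - Rates supported on the lanes of a plan satisfy the connection limit.
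> - Tied lanes agree in every outcome, while loose lanes need only agree on average.

## 6 Setting Rates on the Lanes

**Solution overview.** We first set the rates on loose lanes and thin tied edges (§6.1). The other tied edges form components with one edge (§6.2) or several (§6.3). We then assemble the schedule (§6.4).

Put $\theta=1/(1+\varepsilon)$, $\eta=1-\theta$ and $\sigma=\theta/4$. Then $1/5\le\sigma\le1/4$, $\eta=\varepsilon\theta\le\sigma$, and $C_v\ge\ell_v+\sigma$. We also have

$$(2/3+\sigma)^2\le4\sigma,\qquad(1+\sigma)^2\le8\sigma.\tag{3}$$

By convexity, it suffices to check (3) at $\sigma=1/5$ and $\sigma=1/4$.

A loose lane of width $z$ and height $h$ will have the rate

$$\theta h\,\mathbf 1[U<z/h]+\eta\,\mathbf 1[U<z],\tag{4}$$

where $U$ is uniform on $[0,1)$. This rate has mean $z$ and never exceeds 1.

**Theorem 6.1.** *For every plan, each vertex $v$ has a local distribution of nonnegative rates on its lanes such that:*

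1. *each loose lane has the law (4);*
2. *the two lanes of a tied edge have the same law, with mean equal to their width;*
3. *the rates at $v$ always total at most $\max\{1,C_v\}$.*

We fix a plan and prove this in §6.1–§6.3. A mean larger than the width causes no difficulty, since the rate can be scaled down at both ends.

### 6.1 Handling loose lanes and thin edges

Suppose $v$ has $a$ loose lanes. By (P2) and (4), their total rate has the form

$$\theta\psi_v+\eta\nu_v.$$

Both $\psi_v$ and $\nu_v$ are narrow, nonincreasing functions of $U$. Both are at most $a$ and have mean equal to the total loose width. Moreover, $\nu_v$ is integer-valued.

**Vertices without tied lanes.** With one lane, the total rate is at most 1. With more lanes, (P3) gives $\psi_v=\ell_v$, and (P1) gives $\nu_v<\ell_v+1$. The total is then at most $\ell_v+\eta\le C_v$.

**Thin edges.** Call a tied edge, and its lanes, *thin* if its width $z$ is at most $1/5$, and *thick* otherwise. By (P1), a vertex has at most one thin lane. Call an end of a thin edge *bare* if it has no thick lane. A bare end $v$ with $a$ loose lanes has $\ell_v>a$.

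If both ends are bare, use the constant rate $z$. The total at each end is at most $a+1/5\le\ell_v+\sigma$.

Otherwise use the rate $\theta w+\eta\xi$, where $\xi$ is Bernoulli with mean $z$ and $w$ is chosen as follows.

- If neither end is bare, let $w=z$.
- If exactly one end $v$ is bare, let $w=\ell_v-\psi_v\ge0$. For *any* joint law of $w$ and $\xi$, the total at $v$ is
$$\theta\ell_v+\eta(\nu_v+\xi)\le\theta\ell_v+\eta(a+1)\le\ell_v+\eta.$$

In both cases $w$ is narrow with mean $z$, and an end that is not bare may couple $w$ and $\xi$ as it wishes. The rate is at most $\theta(z+1)+\eta\le1+\sigma$.

**Backgrounds.** Only vertices with thick lanes remain. The *background* of such a vertex is the total rate on its other lanes:

$$S_v=\theta(\psi_v+w_v)+\eta(\nu_v+\xi_v),$$

where $w_v=\xi_v=0$ if there is no thin lane. If the background consists of $a_v$ lanes, then under every coupling

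$$S_v\le a_v+\sigma<\ell_v+\sigma.\tag{5}$$

We now treat each connected component of thick edges separately.

### 6.2 Handling a component with one edge

Let the edge be $uv$, with width $z$ and $\Delta=\ell_v-\ell_u\ge0$. Note that $C_v-C_u=(1+\varepsilon)\Delta$.

Use the same $U$ at both ends. Then $\psi_v-\psi_u$ and $\nu_v-\nu_u$ are narrow. Add $w_v$ and then $-w_u$ to the first difference in opposite order. Add $\xi_v$ and then $-\xi_u$ to the second in the same way. This gives

$$S_v-S_u=\theta A+\eta K,$$

where $A$ and $K$ are narrow with mean $\Delta$. Since $K$ is also integer-valued and $\Delta\ge0$, we have $K\ge0$.

Give the edge the rate $r=\min\{C_u-S_u,\ C_v-S_v\}$. It is nonnegative by (5), respects both capacities, and satisfies

$$\mathbb Er\ge z+\sigma-\mathbb E\big(\theta(A-\Delta)+\eta(K-\Delta)-\varepsilon\Delta\big)_+.\tag{6}$$

Let $G$ be the event that the expression in parentheses is positive, and let $p=\Pr(G)$. By (1) and $K\ge0$, we have $\mathbb E[K-\Delta;G]\le\min\{p,\Delta\}(1-p)$. The last expectation in (6) is therefore at most

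$$\theta p(1-p)+\eta\min\{p,\Delta\}(1-p)-\varepsilon\Delta p.$$

For fixed $p$, this is linear in $\Delta$ on $[0,p]$ and nonincreasing afterwards. At $\Delta=0$ it equals $\theta p(1-p)\le\sigma$. At $\Delta=p$ it equals $p(1-(1+\varepsilon)p)\le\sigma$. Hence $\mathbb Er\ge z$.

### 6.3 Handling a component with several edges

Root the component at a vertex with at least two thick lanes. At each vertex, add $w_v$ to $\psi_v$ and $\xi_v$ to $\nu_v$ in opposite order, so that the background is narrow. We will keep every total at most $\ell_v+\sigma$.

An *offer* on an edge of width $z$ is a nonnegative narrow variable $Y$ with mean $z+\sigma$. It represents capacity left free at the lower end. That end can carry any rate $r\in[0,Y]$, with any joint law of $r$ and $Y$, by sampling $r$ conditionally on $Y$.

**Lemma 6.2.** *Let $Y$ be an offer of width $z$, and let $S$ be narrow with $S\le\mathbb ES+z+1/3$. There are a coupling and a rate $r\in[0,Y]$ with mean $z$ such that $S+r$ is narrow and $S+r\le\mathbb E(S+r)+1/3$.*

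*Proof.* Add $Y$ to $S$ in opposite order, and put $r_c=\min\{Y,(c-S)_+\}$. For $c=\mathbb ES+z+1/3$, (1) and (3) give

$$\mathbb Er_c=z+\sigma-\mathbb E(S+Y-c)_+\ge z+\sigma-\frac{(2/3+\sigma)^2}{4}\ge z.$$

Decrease $c$ until $\mathbb Er_c=z$. Then $S+r_c=\max\{S,\min\{S+Y,c\}\}$. Maxima and minima of narrow variables are narrow, and this variable is at most $\mathbb ES+z+1/3$. ∎

**Vertices other than the root.** Work upwards. At $v$, start with $S=S_v$ and apply Lemma 6.2 to each child's offer in turn, replacing $S$ by $S+r$. The hypothesis holds the first time by (5), since (P1) gives $\mathbb ES_v+z>a_v$. Afterwards it follows from the previous conclusion.

Then offer $Y=\ell_v+\sigma-S$ to the parent. This is narrow and has the required mean. If $v$ has no children, $Y\ge0$ by (5). Otherwise $Y\ge1/5+\sigma-1/3>0$.

**The root.** At the root $v$, apply Lemma 6.2 to all but two offers. Let these be $Y_1,Y_2$, with widths $z_1\ge z_2>1/5$. The remaining capacity $Q=\ell_v+\sigma-S$ is narrow and, as above, nonnegative. Its mean is $z_1+z_2+\sigma$.

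Add $Y_1$ and then $Y_2$ to $-Q$ in opposite order. By (1) and (3),

$$\mathbb E(Y_1-Q)_+\le\frac{(1-z_2)_+^2}{4}\le\sigma,\qquad\mathbb E(Y_1+Y_2-Q)_+\le\frac{(1+\sigma)^2}{4}\le2\sigma.$$

We claim that $\mathbb E(Y_2-Q)_+\le\sigma$ as well.

*Case I: $z_1\ge3/4$.* Let $p=\Pr(Y_2>Q)$, and apply (1) separately to $Y_2$ and $-Q$. This gives

$$\mathbb E(Y_2-Q)_+\le2p(1-p)-z_1p\le25/128<\sigma.$$

*Case II: $z_1<3/4$.* By (P1), $z_1>1/2$ and $v$ has no thin lane. If Lemma 6.2 was not used at $v$, then $S\le a_v$ and $\ell_v>a_v+1$, so $Q>6/5>z_2+1/3$. If it was used, then $Q\ge z_1+z_2+\sigma-1/3>z_2+1/3$. Either way, (1) and (3) give

$$\mathbb E(Y_2-Q)_+\le\mathbb E(Y_2-z_2-1/3)_+\le\sigma.$$

We have shown that

$$\alpha_i:=\mathbb E\min\{Y_i,Q\}\ge z_i,\qquad\alpha:=\mathbb E\min\{Y_1+Y_2,Q\}\ge z_1+z_2.$$

Fill $Q$ first from offer 1 and then from offer 2. The mean rates are $(\alpha_1,\alpha-\alpha_1)$. The reverse order gives $(\alpha-\alpha_2,\alpha_2)$. The intervals $[\alpha-\alpha_2,\alpha_1]$ and $[z_1,\alpha-z_2]$ intersect, so some mixture of the two rules has means at least $(z_1,z_2)$. This completes the proof of Theorem 6.1. ∎

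### 6.4 Assembling the schedule

*Proof of Theorem 3.2.* Draw a plan from Theorem 5.1, apply Theorem 6.1, and average each vertex's local distribution over the plan. An edge with no lane at $v$ has rate 0 there. In every outcome, $v$ has at most $\lceil\ell_v\rceil$ positive rates, with total at most $\max\{1,C_v\}$. The mean rate on $e$ is $x_e$.

It remains to check that both ends of $e$ give its rate the same law. The contributions of tied lanes agree for each plan. A loose lane takes the value $\theta h+\eta$ with probability $z$, the value $\theta h$ with probability $z(1/h-1)$, and is zero otherwise. For fixed $h$, both probabilities are proportional to $z$. By (2), the two laws thus agree on all positive values, and hence everywhere. Gluing produces a random matrix with mean $X$ and the required properties. ∎

*Proof of the upper bound in Theorem 3.1.* Normalize $\min_iB_i=b_{max}=1$, and put $\lambda=R/k$ and $T=\gamma(\lambda)$. Add artificial traffic until row $i$ and column $i$ both sum to $B_i$. This is possible because the row and column deficits are nonnegative and have equal totals. Artificial traffic, including any on the diagonal, is discarded at the end.

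Let $X$ be the padded matrix divided by $\lambda$. Its line sums satisfy $m:=1/\lambda\le\ell_v\le k$. We choose $\varepsilon$ so that $C_v\le T\ell_v$.

- If $\lambda\le5/4$, take $\varepsilon=T-1\le1/4$. Then $4\varepsilon T=\lambda$, so $1/(4T)=\varepsilon m$ and $C_v=T\ell_v$.
- If $\lambda>5/4$, take $\varepsilon=1/4$. Then $m<4/5$, so
$$C_v=m+\tfrac15+\tfrac54(\ell_v-m)\le1+\lambda(\ell_v-m)=T\ell_v.$$

In both cases $T\ell_v\ge T/\lambda\ge1$.

Write $X=\sum_sp_sX^{(s)}$ by Theorem 3.2. Run the rate matrix $(\lambda/T)X^{(s)}$ for time $Tp_s$. Each port has at most $k$ connections, and its total rate is at most $\lambda\ell_v$, which is its bandwidth. The steps last $T$ in total and deliver $\lambda X$. ∎

The same proof allows a separate limit $k_i$ for each GPU, with $\lambda=\max_iB_i/(k_i\min_jB_j)$.

> ***Takeaway 3***
> - Every traffic matrix has a $k$-schedule of length at most $\gamma(R/k)\,b_{max}$.
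> - For $R\ge4/3$, limiting senders as well as receivers adds nothing to the worst case.

## 7 Evaluation

The numbers below are computed from the formulas and involve no simulation. The GPU types in [1] have bandwidths of 100, 80, 50 and 40 Gbps, so $R=2.5$.

**Q1: Does one-to-one scheduling miss $b_{max}$ on these GPU types?** Yes. Let a 100 Gbps GPU send 40, 40 and 20 Gb to GPUs of 40, 40 and 50 Gbps. Concurrent transmission takes $b_{max}=1$ second, while every one-to-one order takes at least 2.4 seconds.

This contradicts Theorem 5.2 of [1] as stated. The appendix of [1] at one point divides $d_{ij}$ by $\min\{B_i,B_j\}$. Under that reading its formula gives the best one-to-one time, which here exceeds the minimum communication time.

**Q2: How much do additional connections help?** The table gives the exact worst case over all clusters with $R=2.5$. For comparison, using integer rounding in §6.4 guarantees $\sup_{\ell\ge k/R}\lceil\ell\rceil/\ell$.

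| Connections $k$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| Integer rounding | 2.500 | 2.000 | 1.667 | 1.500 | 1.250 | 1.143 |
| $\Gamma(k,2.5)$ | 2.500 | 1.250 | 1.177 | 1.137 | 1.073 | 1.038 |

**Q3: How many connections guarantee time $(1+\delta)b_{max}$?** For $R\ge4/3$ and $\delta>0$, Theorem 3.1 shows that the least sufficient number is

$$\left\lceil\frac{R}{(1+\delta)\min\{1,4\delta\}}\right\rceil.$$

For $R=2.5$, overheads of 25%, 5% and 1% require 2, 12 and 62 connections, respectively.

## 8 Related Work

**One-to-one scheduling.** The homogeneous result of [1] is a form of Birkhoff's theorem [5]. The preemptive open shop theorem of Gonzalez and Sahni [6], applied to the times $d_{ij}/\min\{B_i,B_j\}$, settles $k=1$. FAST [2] and Wu et al. [3] adapt Birkhoff decompositions to hierarchical GPU fabrics. Cohen et al. [7] study rate-based scheduling to avoid incast in MoE traffic.

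**Integer rounding.** Every nonnegative matrix is a convex combination of nonnegative integer matrices whose line sums are the original sums rounded up or down [8, 9]. This gives the same support bound as Theorem 3.2, with capacity $\lceil\ell_v\rceil$. It implies $\Gamma(k,R)\le\max\{\lambda,\min\{2,1+\lambda\}\}$ for $\lambda=R/k$, which is tight when $\lambda\ge2$. Theorem 3.2 reduces the worst-case excess by allowing non-integer rates.

**Degree constraints.** Beaumont et al. [10] allocate heterogeneous servers to clients under connection limits. Donovan et al. [11] bound the congestion of single-sink flows with limited out-degree. Liu et al. [12] study transport plans with sparse columns. These works seek one sparse allocation or flow, whereas we deliver a prescribed matrix through a sequence of them.

**Techniques.** Padding the traffic matrix is classical and also appears in [1]. The shifts in Appendix A are randomized pipage steps [8, 13], here with stopping points supplied by the subtrees. Gluing is the tree case of Vorob'ev's theorem [14]. Opposite ordering is the standard rearrangement that Aurora uses to pair experts.

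## 9 Conclusion

For $R\ge4/3$, the best guarantee that any scheduler with $k$ connections per port can give is $\gamma(R/k)\,b_{max}$. This fixes how far Aurora's heterogeneous scheduling can be improved by adding connections.

Several questions remain. For $k\ge2$ and $1<R<\sqrt{1+R/k}$, the upper bound holds but we have not determined the exact value. By Carathéodory's theorem our schedules need at most $n^2+1$ steps, but we do not claim a polynomial-time construction. Relaying through other GPUs and charging for connection changes lie outside our model.

## Appendix A: Proof of Theorem 5.1

Root the tree arbitrarily. We construct a local distribution at each vertex and then glue. At a vertex $v$, let $x_0$ be the weight of the parent edge, with $x_0=0$ at the root. Let $x_1,\dots,x_d$ be the weights of the child edges.

**1. Compute thresholds from the leaves upwards**

Each edge $e$ receives from its lower end the law of a *threshold* $t_e\in[x_e,\max\{x_e,1\}]$. At $v$, draw the child thresholds $t_1,\dots,t_d$ independently from their laws.

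Start with $z_i=x_i$ for $1\le i\le d$. Children with $x_i\ge1$ are *pinned*, and the others are *free*. Maintain

$$L=\min\{x_0,1\}+\sum_{i\text{ free}}z_i,\qquad f=L+1-\lceil L\rceil\in(0,1].$$

Repeatedly apply the first available operation below, until neither is available.

- **Pin.** If a free child has $z_i=\max\{t_i,f\}$, pin it. Its width is now final.
- **Shift.** If two free children have positive widths, transfer weight between them until one reaches 0 or its bound $\max\{t_i,f\}$. Choose the direction randomly so that both means are preserved.

A shift leaves $L$ unchanged. Pinning a width $z\in[f,1]$ lowers $\lceil L\rceil$ by exactly 1 and replaces $f$ by $f+1-z\in[f,1]$. Thus $f$ never decreases, and every free child keeps $z_i\le\max\{t_i,f\}$. Each shift creates a zero or enables a pin, so the process ends.

At the end, at most one free child $j$ has positive width. Call that width $s$, so that $s<\max\{t_j,f\}\le1$. Put $s=0$ if there is no such child. When $j$ exists,

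$$t_j>f\quad\Longrightarrow\quad t_j>x_j.\tag{7}$$

To see this, suppose $t_j=x_j$, and consider the first moment at which no pin was available. No shift had occurred, so $z_j=t_j$. Since $j$ could not be pinned, $t_j<f$ held then, and it still holds at the end.

Now $L=\min\{x_0,1\}+s<2$. We define the threshold $t_0$ of the parent edge in two cases.

- **Case A:** $x_0<1$ and $L\le1$. Set $t_0=L$. If $L>0$, then $f=L$.
- **Case B:** otherwise. Set $t_0=x_0$. If $s>0$, then $f=L-1\le s$, and therefore $f\le s<t_j$.

The root is always in Case A and needs no threshold.

**2. Answer requests from the root downwards**

Each vertex other than the root receives a *request* $H$. It is either the symbol "tie" or a number in $[t_0,1]$ greater than $x_0$. The parent supplies the conditional law of $H$ given $t_0$, as specified below. Given $t_0$, draw $H$ independently of the other choices in Step 1.

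*Case A.* If $L=0$, do nothing. Otherwise give the whole width $L$ to the parent edge with probability $x_0/L$, and to child $j$ with the remaining probability. A lane on the parent edge is tied if $H$ is "tie", and is loose of height $H$ otherwise.

*Case B.* If $H$ is "tie", keep the widths $x_0$ and $s$, and tie the parent lane. Otherwise $x_0<H\le1$ and $L=x_0+s>1$. Choose one of the following outcomes.

| Parent lane | Width of child $j$ |
|---|---|
| tied, of width $H$ | $L-H$ |
| loose, of width $L-t_j$ and height $H$ | $t_j$ |

All these widths are positive. Since $L-t_j<x_0<H$, we can choose the probabilities so that the mean widths are $x_0$ and $s$.

Each child lane, of final width $z_i>0$, now makes the request

$$H_i=\begin{cases}\text{tie}&\text{if }z_i=t_i,\\ z_i&\text{if }z_i>t_i,\\ 1&\text{if }z_i<t_i.\end{cases}$$

The last case occurs only for $i=j$ with $t_j>f$, so by (7) it implies $t_i>x_i$. All requests therefore have the required form.

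Every random choice at $v$ after drawing the thresholds preserves the mean widths, so $\mathbb E[z_i\mid t_i]=x_i$. We can therefore supply child $i$ with the probability law

$$\Pr(H=y\mid t_i)=\frac{\mathbb E[z_i;\ H_i=y\mid t_i]}{x_i}.\tag{8}$$

**3. Match the two ends of each edge**

Fix an edge $e$. Given its threshold $t$ and request $H$, the mean width at its lower end is $x_e$. Let $q(t,H)$ be the fraction of this mean that comes from tied outcomes. In particular, $q(t,\text{tie})=1$. At the upper end, mark a lane with data $(t,H)$ as tied with probability $q(t,H)$, and as loose of height $H$ otherwise.

If the upper lane has width less than $t$, then $t>x_e$. The lower end is then in Case A and the request is numeric, so $q(t,H)=0$. Consequently, at either end, a tied lane with data $(t,H)$ has width $t$ if $H$ is "tie", and width $H$ otherwise.

Let $\pi(t,H)$ be the probability of $(t,H)$ at the lower end. By (8), tied lanes with these data contribute $x_e\pi(t,H)q(t,H)$ to the mean width at each end. Loose lanes contribute $x_e\pi(t,H)(1-q(t,H))$ at each end.

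Summing the loose contributions over $t$ gives (2). Dividing the tied contributions by their common width shows that both ends give the same law to the variable "tied width, or 0 if not tied". Glue the local distributions along these variables. Tied lanes then always face tied lanes of equal width, and $\mathbb Ez_{v,e}=x_e$.

**4. Verify (P1)–(P3)**

Let $L_0$ be the initial value of $L$. Each pin lowers $\lceil L\rceil$ by 1, and Step 2 creates exactly $\lceil L\rceil$ further lanes. Apart from the children with $x_i\ge1$, there are thus $\lceil L_0\rceil$ lanes. Their widths, capped at 1, sum to $L_0$. Hence, over all lanes at $v$,

$$\sum\big(1-\min\{z,1\}\big)=\lceil L_0\rceil-L_0<1,$$

which gives (P1).

For (P2) and (P3), first suppose that every pinned child has $z_i=t_i$. Then all pinned lanes are tied. Case A adds at most one lane. Case B adds at most two, at least one of which is tied. So there is at most one loose lane, and both conditions hold.

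Otherwise, consider the first child pinned at a width $z_i=f>t_i$. The lanes pinned earlier are tied. After this pin $f=1$, so every later lane has width at least 1. Only this child's lane can therefore be loose with width less than 1. Its request is $z_i$, so if it is loose, its height equals its width. This proves (P2) and (P3). ∎
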